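\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathcal T}
\newcommand{\Net}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\title{Partial optimal transport under translation in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial optimal transport under translation is the problem of aligning two point clouds by a translation and a least-squares matching, when some of the points are outliers.
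It has been open whether the problem can be solved exactly in polynomial time in every fixed dimension, and the known exact algorithms are exponential already in the plane.
We give an exact algorithm that runs in quasi-polynomial time in every fixed dimension.
We also show that, under the Exponential Time Hypothesis, quasi-polynomial time is necessary from dimension three on.
The algorithm rests on a general bound: a valuated matroid has only quasi-polynomially many uniquely optimal bases over a linear family of weights of fixed dimension.
\end{abstract}

\emph{Key words:} partial optimal transport; point cloud registration; outliers; global optimum; valuated matroid; quasi-polynomial time

\section{Introduction}

\emph{Optimal transport} is a standard way of comparing two data sets in machine learning.
In its simplest form, we are given two sets $A,B\subset\R^d$ of the same size, and we look for a perfect matching between them that minimizes the sum of the squared distances of the matched pairs.
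The two sets are often recorded with an unknown offset, so one also minimizes over all translations of $B$.
This causes no difficulty.
The best translation aligns the two centroids, whatever the matching, and a single assignment problem remains.

The situation changes when the data contain outliers, or when the two sets overlap only in part.
\emph{Partial optimal transport} then matches a prescribed number of points and discards the others.
It is used, for example, in positive-unlabeled learning \cite{ChaAlaGas20} and in point cloud registration \cite{Bai23}.
The best translation now depends on which points are discarded, and the best points to discard depend on the translation.

Formally, we are given finite sets $A,B\subset\Q^d$ and a positive integer $s\le\min\{|A|,|B|\}$.
Let $\mathcal M_s$ be the set of matchings $\mu\subseteq A\times B$ with exactly $s$ pairs.
\emph{Partial optimal transport under translation} is the problem
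\begin{align}
\label{pot}
\tag{POT}
\min_{t\in\R^d}\ \min_{\mu\in\mathcal M_s}\ c_\mu(t),
\qquad\text{where}\quad
c_\mu(t):=\sum_{(a,b)\in\mu}\norm{a-b-t}^2 .
\end{align}
Throughout, $n:=|A|+|B|$, the bit length of the input is $N$, and logarithms are to base two.

\subsection{An exact algorithm}

For a fixed $t$, the inner problem in \ref{pot} is a minimum-cost flow problem.
For a fixed $\mu$, the best $t$ is the average of the differences $a-b$.
The natural route to an exact algorithm is therefore to list the matchings that become optimal as $t$ varies.
Call the function $c_\mu$ \emph{essential} if it attains the inner minimum on a nonempty open set of translations.

Most earlier work concerns the case $s=|B|$.
Rote \cite{Rot10} proved that the optimal matching changes at most $s(|A|-s)$ times when $t$ moves along a line, and asked whether a polynomial bound holds for all translations of the plane.
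Ben-Avraham et al.~\cite{Ben18} proved the bound $O(n^2s^{3.5}(e\ln s+e)^s)$ in the plane.
They also showed how to find a local minimum in polynomial time, and left open the complexity of finding a global one.
For general $s$, approximation schemes are given by Agarwal et al.~\cite{Aga18}.
Exact algorithms have been designed for related problems, such as transport under translation with $\ell_1$ or $\ell_\infty$ ground costs \cite{Bri24}, and rigid alignment in the plane when all points are matched \cite{BhaCamSho26}.
To our knowledge, all published bounds for solving \ref{pot} exactly in a fixed dimension $d\ge2$ are at least exponential in $s$.
Our first result replaces them with a quasi-polynomial bound.

\begin{theorem}
\label{th alg}
Every instance of \ref{pot} has $n^{O(d\log^3n)}$ essential functions.
Moreover, a deterministic algorithm solves \ref{pot} to global optimality in time
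$$
n^{O(d^2\log^3n)}\,N^{O(1)}.
$$
\end{theorem}

In particular, \ref{pot} is not NP-hard in any fixed dimension, unless all of NP can be solved in quasi-polynomial time.
Theorem~\ref{th alg} is proved in Section~\ref{sec alg}.

\subsection{A lower bound in dimension three}

One might expect that Rote's bound extends from lines to every fixed dimension, and that Theorem~\ref{th alg} can be improved to a polynomial.
Our second result shows that this is not so.
Recall that the \emph{Exponential Time Hypothesis} (ETH) states that, for some $\epsilon>0$, satisfiability of 3-CNF formulas with $q$ variables cannot be decided in time $O(2^{\epsilon q})$ \cite{ImpPatZan01}.

\begin{theorem}
\label{th hard}
Consider \ref{pot} with $d=3$ and $s=|B|$.
\begin{enumerate}[label=(\roman*)]
\item For infinitely many $n$, there is an instance with $n^{\Omega(\log n/\log\log n)}$ distinct optimal translations, and hence with at least as many essential functions.
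\item Unless ETH fails, no algorithm solves the problem in time $N^{o(\log N/\log\log N)}$.
\end{enumerate}
\end{theorem}

Part (i) is unconditional.
Under ETH, the two theorems place the complexity of \ref{pot} between $2^{\Omega(\log^2N/\log\log N)}$ and $2^{O(\log^4N)}$ for every fixed $d\ge3$.
Our construction uses the third dimension to avoid crossings.
Thus for $d=2$ we obtain only the upper bound, and whether it can be made polynomial remains open.
Theorem~\ref{th hard} is proved in Section~\ref{sec hard}.

\subsection{Techniques}

The translation acts on a matching only through the set of matched points: it gives each point a score that is linear in $t$.
If the optimal set were determined by the order of the scores, then one hyperplane for each pair of points would divide the parameter space into polynomially many cells, each with a single candidate set.
This argument is used by Onn \cite{Onn03} for convex optimization over matroids, and by Del Pia \cite{Del22} for sparse PCA on matrices of fixed rank.
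It does not apply directly to \ref{pot}.
Exchanging two points reroutes an alternating path, so the position of the corresponding hyperplane depends on the rest of the matching.

We use parallel copies of the same hyperplanes for a different purpose.
They extract, from any large set of parameters, two large subsets such that the \emph{changes} of the scores between them always come in the same order.
Repeating this gives a binary tree of subsets.
We then send the points down the tree at random, so that most points arrive alone at a leaf whose distribution is almost uniform.
The exchange property of matchings shows that, at some leaf, a constant fraction of the points no longer changes status.
The argument works for every valuated matroid (Proposition~\ref{prop count}).
For a single parameter, a quadratic bound is known in the closely related setting of gross substitutes \cite{DutEzrFelKes21}.

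For the lower bound we use an operation on flow networks that doubles the number of optimal solutions.
Doubling constructions for flows go back to Zadeh \cite{Zad73} and Carstensen \cite{Car83}.
Used in the obvious way, our operation also multiplies the size of the network by a constant, which gives nothing superpolynomial.
We show that, with two parameters, a network with $T$ terminals can be doubled $\Theta(\log T)$ times while the number of terminals grows only by a factor $O(\log T)$.

\subsection{Precision and practical relevance}

Both theorems are about worst-case exact computation.
The constants in Theorem~\ref{th alg} are large and we have not tried to reduce them.
They affect only the analysis.
The algorithm itself just solves minimum-cost flow problems, and in fixed dimension its running time is polynomial in $N$ and in the actual number of essential functions.
The instances of Theorem~\ref{th hard} have coordinates with many bits.
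This is unavoidable: for integer coordinates of polynomial magnitude, there are only polynomially many candidates for the optimal translation.

\section{Two useful lemmas}
\label{sec lemmas}

Let $E$ be a finite set.
A \emph{valuated matroid} of rank $r$ on $E$ \cite{DreWen92,Mur03} is a function $v:2^E\to\R\cup\{-\infty\}$ with the following properties.
The sets on which $v$ is finite, called \emph{bases}, exist and all have size $r$.
For any bases $S,S'$ and any $j\in S\setminus S'$, there is an $i\in S'\setminus S$ such that
\begin{align}
\label{eq exchange}
v(S)+v(S')\le v(S-j+i)+v(S'+j-i).
\end{align}
For $p\in\R^E$, we say that a base is \emph{optimal for $p$} if it maximizes $v(S)+\sum_{j\in S}p_j$.
Adding the same constant to all entries of $p$ does not change the optimal bases.

The first lemma is a form of the gross substitutes property \cite{KelCra82,Mur03}: an element stays in the optimal base when the scores of the other elements decrease.

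\begin{lemma}
\label{lem pack}
Let $v$ be a valuated matroid of rank $r$ on $E$, and let $J\subseteq E$.
For each $j\in J$, let $p^j\in\R^E$ have a unique optimal base $S^j$, and assume that $j\in S^j$.
If $p^j_j\le p^{j'}_j$ for all $j,j'\in J$, then $|J|\le r$.
\end{lemma}

\begin{proof}
Assume $J\neq\emptyset$.
Let $q$ be the entrywise minimum of the vectors $p^j$, and let $S$ be optimal for $q$.
We show that $J\subseteq S$.
Suppose that $j\in J\setminus S$, and take $i\in S\setminus S^j$ as in \eqref{eq exchange}.
By the uniqueness of $S^j$,
$$
v(S^j-j+i)-v(S^j)<p^j_j-p^j_i .
$$
Since $S$ is optimal for $q$, and since $q_j=p^j_j$ and $q_i\le p^j_i$,
$$
v(S+j-i)-v(S)\le q_i-q_j\le p^j_i-p^j_j .
$$
The sum of the two inequalities contradicts \eqref{eq exchange}.
\end{proof}

Now attach a vector $\phi_j\in\R^d$ to each $j\in E$.
A finite set $\T\subset\R^d$ is \emph{generic} if the map $t\mapsto\ip t{\phi_i-\phi_j}$ is injective on $\T$ whenever $\phi_i\ne\phi_j$.

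\begin{lemma}
\label{lem sep}
Let $|E|=n\ge2$, let $\beta:=4n^{4d}$, and let $\T$ be a nonempty generic set.
There are subsets $\T^0,\T^1\subseteq\T$, each of size at least $|\T|/\beta$, and a linear order $\prec$ on $E$ such that
$$
\ip{t^1}{\phi_i-\phi_j}\le\ip{t^0}{\phi_i-\phi_j}
\qquad\text{for all } t^0\in\T^0,\ t^1\in\T^1,\ i\prec j .
$$
\end{lemma}

\begin{proof}
If $|\T|\le\beta$, let $\T^0=\T^1$ be a singleton.
Assume now $|\T|>\beta$.
For each of the at most $n^2/2$ pairs $\{i,j\}$ with $\phi_i\ne\phi_j$, sort $\T$ by $\ip t{\phi_i-\phi_j}$ and cut it into $2n^2$ consecutive blocks of size at most $|\T|/n^2$.
Separate consecutive blocks by hyperplanes orthogonal to $\phi_i-\phi_j$.
We obtain fewer than $n^4$ hyperplanes in total.
An arrangement of $p$ hyperplanes in $\R^d$ has at most $(p+1)^d$ open cells (see, e.g., \cite{EdeOroSei86}), so ours has at most $n^{4d}$.

Call a cell large if it contains at least $|\T|/\beta$ points of $\T$.
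At most $|\T|/4$ points lie outside the large cells.
Choose a point $\bar t^0\in\T$ in a large cell.
At most $|\T|/2$ points share a block with $\bar t^0$ for some pair.
Hence some $\bar t^1\in\T$ lies in a large cell and shares no block with $\bar t^0$.
Let $\T^0$ and $\T^1$ consist of the points of $\T$ in the cells of $\bar t^0$ and $\bar t^1$.
For every pair $i,j$, the sign of $\ip{t^1-t^0}{\phi_i-\phi_j}$ is then constant on $\T^0\times\T^1$.
It suffices to order $E$ by nondecreasing $\ip{\bar t^1-\bar t^0}{\phi_j}$.
\end{proof}

\section{Proof of Theorem~\ref{th alg}}
\label{sec alg}

\subsection{Counting optimal bases}

Given a valuated matroid and vectors $\phi_j\in\R^d$, call a base \emph{exposed} if it is the unique optimal base for $(\ip t{\phi_j})_{j\in E}$ for some $t\in\R^d$.
Let $\Phi_d(n)$ be the largest possible number of exposed bases when $|E|\le n$.

\begin{proposition}
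\label{prop count}
For $n\ge2$, we have $\Phi_d(n)=n^{O(d\log^3n)}$.
\end{proposition}

\begin{proof}
Let $v$ have rank $r$, and let $|E|=n\ge2$.
The function $S\mapsto v(E\setminus S)$ is a valuated matroid of rank $n-r$.
With the vectors $-\phi_j$, its exposed bases are the complements of those of $v$.
So we can assume $r\le n/2$.

Each exposed base is the unique optimum on an open set of parameters.
We can therefore choose a generic set $\T$ containing exactly one such parameter for each exposed base.
We write $S(t)$ for the base that corresponds to $t\in\T$, and we assume $\T\ne\emptyset$.
Set
$$
h:=\lceil\log n\rceil,\qquad R:=20000\,h^2,\qquad \lambda:=\frac1{1000\,h}.
$$

We attach a set $\T_\nu$ to each node $\nu$ of a complete binary tree of depth $R$.
The root receives $\T$.
At an internal node $\nu$ we apply Lemma~\ref{lem sep} to $\T_\nu$, give the two subsets to child $0$ and child $1$, and denote the order by $\prec_\nu$.
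For a leaf $\nu$, we have $|\T_\nu|\ge|\T|/\beta^R$, and we define
$$
U_\nu:=\bigcup_{t\in\T_\nu}S(t).
$$
Our goal is to find a leaf for which $U_\nu$ is small.

We route the elements of $E$ from the root to the leaves.
Each internal node $\nu$ independently chooses one of three actions, and applies it to the set $G$ of elements that reach it.
With probability $(1-\lambda)/2$ it sends all of $G$ to child $0$, and with the same probability it sends all of $G$ to child $1$.
With probability $\lambda$ it \emph{splits}: the first $\lceil|G|/2\rceil$ elements in the order $\prec_\nu$ go to child $1$, and the others go to child $0$.
Let $\nu(j)$ be the leaf reached by $j$.
Let $J$ be the random set of all $j\in E$ such that $j\in U_{\nu(j)}$ and no other element reaches $\nu(j)$.

\begin{claim}
\label{claim upper}
For every outcome, $|J|\le r$.
\end{claim}

\begin{cpf}
For $j\in J$, choose $t_j\in\T_{\nu(j)}$ with $j\in S(t_j)$.
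Let $J_\nu$ be the set of elements of $J$ that pass through the node $\nu$.
We show, from the leaves up, that there are numbers $\theta_j$, $j\in J_\nu$, with
\begin{align}
\label{eq shifts}
\ip{t_j}{\phi_j}+\theta_j\le\ip{t_{j'}}{\phi_j}+\theta_{j'}
\qquad\forall j,j'\in J_\nu .
\end{align}
This is trivial at a leaf.
Let $\nu$ be internal, and let $J^0,J^1$ be the sets of its two children, with numbers given by induction.
We can assume that both sets are nonempty, so $\nu$ splits.
For $k\in\{0,1\}$ and $i\in E$, define
$$
q^k_i:=\min_{j\in J^k}\big(\ip{t_j}{\phi_i}+\theta_j\big).
$$
Let $i\in J^1$ and $j\in J^0$, so that $i\prec_\nu j$.
Let $t^1$ be a parameter attaining the minimum in $q^1_j$, and let $t^0$ be one attaining the minimum in $q^0_i$.
By Lemma~\ref{lem sep},
$$
q^1_i-q^1_j\le\ip{t^1}{\phi_i-\phi_j}\le\ip{t^0}{\phi_i-\phi_j}\le q^0_i-q^0_j .
$$
Hence there is a number $\theta$ with $q^0_j-q^1_j\le\theta\le q^0_i-q^1_i$ for all $j\in J^0$ and $i\in J^1$.
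Adding $\theta$ to every $\theta_i$ with $i\in J^1$ gives \eqref{eq shifts} at $\nu$.

At the root, \eqref{eq shifts} allows us to apply Lemma~\ref{lem pack} with $p^j_i:=\ip{t_j}{\phi_i}+\theta_j$.
\end{cpf}

\begin{claim}
\label{claim lower}
We have $\mathbb E|J|\ge2^{-R}\sum_\nu|U_\nu|-n/6$, where the sum is over the leaves.
\end{claim}

\begin{cpf}
Fix $j\in E$.
The action of a node is independent of the actions of its ancestors.
So the number of splitting nodes on the path of $j$ is binomial with mean $\lambda R=20h$.
After $h$ splits, $j$ is alone.
By Chebyshev's inequality, the probability that $j$ is not alone at its leaf is at most $20h/(19h)^2<0.06$.

Let $\pi_\nu$ be the probability that $j$ reaches $\nu$.
Given that it reaches an internal node, it moves to the two children with probabilities $(1\pm\epsilon)/2$ for some $\epsilon$ with $|\epsilon|\le\lambda$.
By induction on the depth, the sum of $\pi_\nu^2$ over the leaves is at most $2^{-R}(1+\lambda^2)^R$.
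By the Cauchy--Schwarz inequality, the total variation distance between $\nu(j)$ and a uniformly random leaf is at most
$$
\tfrac12\sqrt{(1+\lambda^2)^R-1}\le\tfrac12\sqrt{e^{0.02}-1}<0.08 .
$$
Thus $\Pr[j\in J]\ge2^{-R}\,|\{\nu: j\in U_\nu\}|-0.14$.
The claim follows by summing over $j$.
\end{cpf}

By Claims~\ref{claim upper} and~\ref{claim lower}, some leaf $\nu$ has $|U_\nu|\le r+n/6\le2n/3$.
The restriction of $v$ to the subsets of $U_\nu$ is a valuated matroid, and the distinct bases $S(t)$, $t\in\T_\nu$, remain exposed in it.
Therefore
$$
|\T|\le\beta^R\,\Phi_d(\lfloor2n/3\rfloor).
$$
We have $\beta^R=n^{O(d\log^2n)}$ and $\Phi_d(1)=1$.
Iterating $O(\log n)$ times proves the proposition.
\end{proof}

\subsection{From matchings to bases}

Consider an instance of \ref{pot}, and let $E$ be the disjoint union of $A$ and $B$.
To a matching $\mu$ of any size we associate the set $S_\mu\subseteq E$ that consists of the matched points of $A$ and the \emph{unmatched} points of $B$.
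Note that $|S_\mu|=|B|$.
Define
$$
v(S):=\max\{-c_\mu(0): S_\mu=S\},
$$
with $v(S)=-\infty$ if there is no such matching.
The next claim is standard \cite{Mur03}, and we include its short proof.

\begin{claim}
The function $v$ is a valuated matroid.
\end{claim}

\begin{cpf}
Let $\mu,\mu'$ attain $v(S),v(S')$, and let $j\in S\setminus S'$.
Direct the pairs of $\mu\setminus\mu'$ from $A$ to $B$, and those of $\mu'\setminus\mu$ from $B$ to $A$.
We obtain disjoint directed paths and cycles.
The first vertices of the paths are the elements of $S\setminus S'$, and their last vertices are the elements of $S'\setminus S$.
Let $i$ be the end of the path that starts at $j$.
Exchanging $\mu$ and $\mu'$ along this path gives two matchings with the same total cost, and with sets $S-j+i$ and $S'+j-i$.
\end{cpf}

We can write $c_\mu(t)=s\norm t^2-\ell_\mu(t)$, where
$$
\ell_\mu(t):=-c_\mu(0)+2\Big\langle t,\ \sum_{j\in S_\mu}j-\sum_{b\in B}b\Big\rangle .
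$$
Let $f:=\max_{\mu\in\mathcal M_s}\ell_\mu$.
The essential functions correspond to the \emph{pieces} of the convex function $f$, that is, to the affine functions that agree with $f$ on a nonempty open set.

\begin{claim}
\label{claim pieces}
The function $f$ has at most $\Phi_{d+1}(n)$ pieces.
\end{claim}

\begin{cpf}
We use one more parameter to enforce the size of the matching.
Let $\phi_a:=(2a,1)$ for $a\in A$ and $\phi_b:=(2b,0)$ for $b\in B$.
For each piece, choose a point $t$ in an open set on which it agrees with $f$.
Every $\ell_\mu$ that attains $f(t)$ is equal to that piece.

For such a $t$ and for $0\le k\le\min\{|A|,|B|\}$, let $g_k$ be the maximum of $v(S)+\sum_{j\in S}\ip{(t,0)}{\phi_j}$ over the bases with $|S\cap A|=k$.
The sequence $(g_k)$ is concave, because the minimum cost of a flow is a convex function of its value.
This remains true if we add $\sum_{j\in S}w_j$ to $v(S)$, for any $w\in\R^E$, since up to a constant this term can be absorbed in the costs of the pairs.
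Such a change also preserves \eqref{eq exchange}.

We make this change with a small $w$ that avoids finitely many hyperplanes.
Then, for each chosen $t$, every $g_k$ is attained by a unique base $S_k$, which was a maximizer before the change.
We can also ensure $g_{k-1}+g_{k+1}\neq2g_k$.
Indeed, the coefficient of $w$ in this equation is $\mathbf 1_{S_{k-1}}+\mathbf 1_{S_{k+1}}-2\cdot\mathbf 1_{S_k}$, which is nonzero because the three sets are distinct.
So $(g_k)$ is strictly concave, and for some $u\in\R$ the unique maximizer of $g_k+uk$ is $k=s$.
Then $S_s$ is exposed, with parameter $(t,u)$.
The base $S_s$ determines the gradient of the piece, and distinct pieces have distinct gradients.
\end{cpf}

Proposition~\ref{prop count} and Claim~\ref{claim pieces} give the first statement of Theorem~\ref{th alg}.

\subsection{The algorithm}

An optimal translation is an average of differences $a-b$.
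Let $Q$ be a full-dimensional box that contains all these differences.
For a rational $t$, a minimum-cost flow computation with lexicographically ordered costs finds, in polynomial time, a matching that attains $f(t)$ and, subject to this, has the lexicographically largest gradient.
The corresponding $\ell_\mu$ is a piece, since it is the only maximal function at $t+(\epsilon,\epsilon^2,\dots,\epsilon^d)$ for small $\epsilon>0$.

The algorithm keeps a list of pieces, each with a matching, and starts with a single one.
Let $\hat f\le f$ be the maximum of the list.
The function $\hat f$ subdivides $Q$ into polytopes on which it is affine.
We evaluate $f$ at all vertices of these polytopes.
If $f>\hat f$ at some vertex, we add the piece found there to the list and repeat.
Otherwise, $f=\hat f$ on $Q$ by convexity.
We then minimize $c_\mu(t)$ over $t$ for each listed matching, and return the best pair.

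Each iteration adds a new piece.
With $p$ pieces in the list, every vertex is the intersection of $d$ among at most $p^2+2d$ known hyperplanes.
So an iteration takes $(p^2+2d)^d\,N^{O(1)}$ time.
Since $p=n^{O(d\log^3n)}$, the total time is $n^{O(d^2\log^3n)}N^{O(1)}$.
Theorem~\ref{th alg} follows.
\qed

\section{Flows of minimum energy}
\label{sec networks}

The proof of Theorem~\ref{th hard} goes through a concave flow problem.
In this section we define it and describe the doubling operation.

A \emph{network} is a directed multigraph with two kinds of nodes.
Each \emph{inner node} has an integer \emph{supply}.
Each \emph{terminal} $\tau$ has a \emph{position} $z_\tau\in\Z^2$ and exactly one incident arc, whose other end is an inner node.
A \emph{flow} $x$ assigns a value $x_e\in\{-1,+1\}$ to each arc, so that the net outflow of every inner node equals its supply.
The value $-1$ represents a unit that moves against the direction of the arc.
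We write $x_\tau\in\{\pm1\}$ for the net outflow of the terminal $\tau$.
A network also comes with a rational affine \emph{cost} function $c$ of the arc values.
The \emph{energy} of a flow is
$$
\En(x):=c(x)-\norm{Z(x)}^2,
\qquad\text{where}\quad
Z(x):=\sum_\tau x_\tau z_\tau .
$$
Unless stated otherwise, the inner nodes that we create have supply zero.

Let $\delta\in\Z^2$, and let $\psi$ be an integer function on the nodes with $\psi(\tau)=\ip\delta{z_\tau}$ for each terminal $\tau$.
An arc is \emph{steep} if $\psi$ takes different values at its ends.
Its \emph{interval} is the closed interval between these values.
Choose an inner end $w_e$ of each steep arc $e$, called its \emph{foot}.
Partition the steep arcs into \emph{chains}, so that the intervals in each chain are pairwise disjoint.
For each chain, choose positions $z^+,z^-\in\Z^2$ such that $\ip\delta{z^+}$ is strictly above all its intervals and $\ip\delta{z^-}$ is strictly below them.
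The \emph{doubling} of the network is obtained in two steps.

\begin{enumerate}
\item For each steep arc $e$, detach $e$ from $w_e$ and attach it to a new inner node $w_e'$.
Let $\psi(w_e')$ be the value of $\psi$ at the other end of $e$.
Join $w_e$ and $w_e'$ by two parallel arcs $e^+,e^-$, directed from the larger value of $\psi$ to the smaller.
These two arcs form the \emph{bridge} of $e$.
\item For each chain, add two terminals with positions $z^+,z^-$, on which $\psi$ equals $\ip\delta{z^\pm}$.
List the bridges of the chain by decreasing $\psi$.
Add an arc from the first terminal to the tail of the first bridge, an arc from the head of each bridge to the tail of the next, and an arc from the head of the last bridge to the second terminal.
These arcs form the \emph{strand} of the chain.
\end{enumerate}

For an arc $e$ of the doubling, let $\Delta_e$ be the value of $\psi$ at its tail minus the value at its head.
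It is zero on the old arcs and at least one on the new arcs.
Define the linear function
$$
h(y):=\sum_{e\text{ steep}}\Delta_{e^+}\,(y_{e^-}-y_{e^+}).
$$
For $\omega\in\{\pm1\}$, a flow $y$ of the doubling is \emph{$\omega$-regular} if it equals $\omega$ on all strands and on all arcs $e^\omega$.

\begin{proposition}
\label{prop double}
For each $\omega\in\{\pm1\}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Restriction to the old arcs is a bijection from the $\omega$-regular flows to the flows of the original network.
\item There is an explicit constant $\rho_\omega$ such that $h(y)-\omega\ip\delta{Z(y)}-\rho_\omega$ is zero on the $\omega$-regular flows and at least $2$ on all other flows.
\item For each steep arc $e$, every $\omega$-regular flow satisfies $y_{e^-}-y_{e^+}+1=\pm\,\omega y_e$, where the sign depends only on $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
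The strands and the arcs $e^\omega$ form arc-disjoint directed paths between new terminals.
Constant values along these paths contribute nothing to the net outflow of any inner node.
Deleting the paths leaves the original network, with each steep arc $e$ subdivided into $e$ and $e^{-\omega}$.
This proves (a).
It also shows that $y_{e^{-\omega}}=\pm y_e$, where the sign depends on the direction of $e$ relative to its bridge.
Since $y_{e^-}-y_{e^+}=\omega y_{e^{-\omega}}-1$ on $\omega$-regular flows, we obtain (c).

For (b), note that $\sum_e\Delta_ey_e$ is the sum, over all nodes, of $\psi$ times the net outflow.
On flows it therefore equals $\ip\delta{Z(y)}$ plus a constant.
Hence, up to a constant,
$$
h(y)-\omega\ip\delta{Z(y)}
=-\sum_{e\text{ in a strand}}\Delta_e\,\omega y_e-2\sum_{e\text{ steep}}\Delta_{e^+}\,\omega y_{e^\omega}.
$$
Each term takes two values that differ by at least $2$.
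All terms take their smaller value exactly when $y$ is $\omega$-regular.
\end{proof}

\section{Proof of Theorem~\ref{th hard}}
\label{sec hard}

Fix an integer $L\ge2$, let $k:=\lceil L/\log L\rceil$, and let $\Omega:=\{\pm1\}^L$.
We encode the maximum cut problem on $kL$ vertices in an instance of \ref{pot} of length $2^{O(L)}$.
We first build a network, adding $L$ binary variables at a time, and then we embed it in $\R^3$.

\subsection{Adding a block of variables}
\label{sec block}

Let $\Net$ be a network with at most $T$ terminals, where $T\ge3^L$.
Let $H\ge T+L$ be an integer that bounds the absolute values of the coordinates of all positions, and let $K:=11H$.

Number the terminals $\tau_1,\tau_2,\dots$, and subdivide the arc of $\tau_i$ by a new inner node.
We call the two resulting arcs the \emph{feeders} of $i$.
The new node gets the \emph{label} $i$, and all inner nodes of $\Net$ get the label $0$.
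From now on, each node $w_e'$ created in a doubling inherits the label of $w_e$.
Thus the labels at the ends of an arc never change, and the two ends of a bridge have the same label.

For $l=1,\dots,L$, we double the current network with $\delta_l:=(1,K^l)$.
On inner nodes, we let $\psi$ be $K^l$ times the label.
The only arcs that can be steep are the feeders and the arcs of the strands from steps $1,\dots,l-1$.
We treat them as follows.
\begin{itemize}
\item A steep feeder of $i$ has its foot at the end with label $i$, and forms a chain by itself, with $z^\pm:=(\pm5HK^l,\,i)$.
We call its strand \emph{private}.
\item The other steep arcs have arbitrary feet, and are partitioned into as few chains as possible, with $z^\pm:=(0,\,\pm(T+l))$.
We call their strands \emph{shared}.
\end{itemize}

These positions are admissible.
The interval of a feeder lies in $[-2HK^l,2HK^l]$, while its private terminals have $\psi=(i\pm5H)K^l$ with $i\le H$.
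An earlier private strand of $i$ has two arcs.
Their intervals lie within distance
\begin{align}
\label{eq short}
5HK^{l-1}<K^l/2
\end{align}
of $iK^l$.
All inner ends of strand arcs have labels in $\{1,\dots,T\}$.
So the intervals of all earlier strand arcs lie strictly between $-(T+l)K^l$ and $(T+l)K^l$.

\begin{claim}
\label{claim size}
The $L$ doublings create at most $8LT$ terminals and $O(L^2T^2)$ arcs.
\end{claim}

\begin{cpf}
At most $2LT$ private strands are created.
Let $M_l$ be the number of shared strands after step $l$.
A family of intervals in which every point is covered at most $q$ times can be partitioned greedily into $q$ families of disjoint intervals.
We bound this multiplicity at step $l$.

By \eqref{eq short}, the intervals of private strands with different labels are disjoint.
So the private strands cover each point at most $4L$ times.
Next, consider a shared strand.
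When it was created, the value of $\psi$ at each foot belonged to the corresponding interval, and these intervals were disjoint.
Hence the labels of its bridges are strictly decreasing.
At step $l$, its arcs therefore have consecutive nondegenerate intervals, which cover each point at most twice.
We obtain $M_l\le3M_{l-1}+4L$, and so $M_L\le2L\,3^L\le2LT$.
Each strand has two terminals, which gives the first bound.

A shared strand has at most $T+1$ arcs.
So each step has $O(LT^2)$ steep arcs, and each steep arc gives rise to at most four new arcs.
\end{cpf}

Next we define the costs.
Let $P$ be a positive integer, and let
\begin{align}
\label{eq g}
g(\omega,x)=g_0(\omega)+\sum_{l,i}g_{li}\,\omega_l\,x_{\tau_i},
\end{align}
where $g_0:\Omega\to\Z$ and the integers $g_{li}$ are arbitrary.

\begin{claim}
\label{claim block}
We can construct a network $\Net'$, with energy $\En'$, and for each $\omega\in\Omega$ and each flow $x$ of $\Net$ a flow $(\omega,x)$ of $\Net'$, with the following properties.
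\begin{enumerate}[label=(\alph*)]
\item We have $\En'(\omega,x)=\En(x)+g(\omega,x)$, and every other flow has energy at least $P$.
\item The terminals of $\Net$ are terminals of $\Net'$, and $(\omega,x)$ agrees with $x$ on them.
There are further terminals $\sigma_{\omega'}$, $\omega'\in\Omega$, such that $\sigma_{\omega'}$ has outflow $+1$ in $(\omega,x)$ if and only if $\omega'=\omega$.
\item The vector $Z(\omega,x)$ determines $\omega$ and $Z(x)$.
\item The network $\Net'$ has at most $10LT$ terminals, and $O(L^2T^2)$ more arcs than $\Net$.
If the data, $T$, and the number of arcs of $\Net$ each have at most $b$ bits, then the numbers in $\Net'$ have $O(L^2b)$ bits.
The construction takes time polynomial in $T$, $b$, and the size of $\Net$.
\end{enumerate}
\end{claim}

\begin{cpf}
Let $y$ be a flow of the network obtained after the $L$ doublings.
For $\omega\in\Omega$, we say that $y$ is $\omega$-regular if it is $\omega_L$-regular for the last doubling, its restriction is $\omega_{L-1}$-regular for the previous one, and so on.
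By Proposition~\ref{prop double}(a), each flow $x$ of $\Net$ has a unique $\omega$-regular extension $y$.
It satisfies
$$
Z(y)=Z(x)+D_\omega,
\qquad\text{where}\quad
D_\omega:=\sum_{l=1}^L\omega_l\sum_{\text{chains of step }l}(z^+-z^-)\in2\Z^2 .
$$
By Proposition~\ref{prop double}(a), the cost $c(x)$ is an affine function of $y$.
The feeder of $i$ that joins the labels $i$ and $0$ is steep at every step.
So by Proposition~\ref{prop double}(c), each product $\omega_lx_{\tau_i}$ is an affine function of $y$ as well.
These functions do not depend on $\omega$.
Hence there is an affine function $\hat c$ such that, on all regular extensions,
$$
\hat c(y)=c(x)+g(\omega,x)-g_0(\omega).
$$

Let $h_l$ and $\rho_{l,\pm1}$ be the function and the constants of Proposition~\ref{prop double} at step $l$.
Let $D^{>l}_\omega$ be the part of $D_\omega$ that comes from the steps after $l$, and put
$$
r_{l,\omega}(y):=h_l(y)-\omega_l\ip{\delta_l}{Z(y)-D^{>l}_\omega}-\rho_{l,\omega_l}.
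$$
Let $Y$ be an upper bound on all $|r_{l,\omega}(y)|$.
For an even integer $G\ge LY$, to be chosen below, define
$$
t_\omega:=\sum_{l=1}^LG^l\omega_l\delta_l,
\qquad
W_\omega(y):=2\sum_{l=1}^LG^l\,r_{l,\omega}(y).
$$
If $y$ is $\omega$-regular, then $W_\omega(y)=0$.
Otherwise, let $l$ be the largest step at which regularity fails.
The terminals of the later steps then contribute exactly $D^{>l}_\omega$ to $Z(y)$.
By Proposition~\ref{prop double}(b), we have $r_{l,\omega}(y)\ge2$, and $r_{l',\omega}(y)=0$ for $l'>l$.
Thus
\begin{align}
\label{eq penalty}
W_\omega(y)\ge4G^l-2LYG^{l-1}\ge G .
\end{align}

To obtain $\Net'$, we add a separate star.
Its center is an inner node, and its leaves are terminals $\sigma_\omega$, $\omega\in\Omega$, with positions $(t_\omega-D_\omega)/2\in\Z^2$.
We choose the supply of the center so that exactly one leaf has outflow $+1$.
The positions of the leaves sum to zero.
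So if this leaf is $\sigma_\omega$, the star contributes $t_\omega-D_\omega$ to $Z$.
A flow of $\Net'$ consists of such a choice $\omega$ and an arbitrary flow $y$.
We give it the cost
$$
\kappa_\omega+\hat c(y)+2\sum_{l=1}^LG^lh_l(y),
$$
which is affine in the arc values for any numbers $\kappa_\omega$.
Its energy is this cost minus $\norm{t_\omega+Z(y)-D_\omega}^2$.
We expand the square, and note that $2\sum_lG^lh_l(y)-2\ip{t_\omega}{Z(y)}$ differs from $W_\omega(y)$ by a function of $\omega$ alone.
We can therefore choose $\kappa_\omega$ so that the energy equals
\begin{align}
\label{eq energy}
g_0(\omega)+\hat c(y)+W_\omega(y)-\norm{Z(y)-D_\omega}^2 .
\end{align}

Let $(\omega,x)$ consist of the choice $\omega$ and the $\omega$-regular extension of $x$.
Then \eqref{eq energy} equals $\En(x)+g(\omega,x)$.
The only term of \eqref{eq energy} that depends on $G$ is $W_\omega$.
So by \eqref{eq penalty}, part (a) holds once $G$ exceeds $P$ plus a bound on the other terms.
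Part (b) holds by construction.
We have $Z(\omega,x)=t_\omega+Z(x)$, and the first coordinates of distinct $t_\omega$ differ by at least $G$.
So (c) holds once $G>2\sum_i\norm{z_{\tau_i}}$.

The counts in (d) follow from Claim~\ref{claim size} and $2^L\le T$.
We can take $H=2^{O(b)}$, and then $K^L=2^{O(Lb)}$.
All the bounds that $G$ must exceed are obtained by summing absolute values of coefficients, and are $2^{O(Lb)}$.
Hence we can take $G=2^{O(Lb)}$, and all numbers in $\Net'$ have $O(L^2b)$ bits.
\end{cpf}

\subsection{Encoding a maximum cut}

Let $F$ be a graph on $kL$ vertices.
For $\xi\in\{\pm1\}^{kL}$, let $F(\xi):=2\sum_{uv}\xi_u\xi_v$, where the sum is over the edges.
Minimizing $F(\xi)$ is the maximum cut problem.

\begin{claim}
\label{claim cut}
In time $2^{O(L)}$ we can construct a network with the following property.
Its flows of minimum energy correspond bijectively to the minimizers of $F$, and they have distinct vectors $Z$.
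The minimizer can be read off from the flow.
\end{claim}

\begin{cpf}
Divide $\xi$ into $k$ blocks of $L$ variables.
We start from the empty network, whose only flow has energy zero, and apply Claim~\ref{claim block} once for each block.
The function $g$ consists of the terms of $F$ that involve the new block and no later block.
By Claim~\ref{claim block}(b), twice the $l$th variable of an earlier block equals $\sum_{\omega\in\Omega}\omega_l\,x_{\sigma_\omega}$, where the $\sigma_\omega$ are the terminals of that block.
So $g$ can be written in the form \eqref{eq g}.

Let $\Gamma=2^{O(L)}$ be a positive integer that bounds $|F|$ and the absolute values of all these functions $g$ on all flows, and use $P:=(k+2)\Gamma$ throughout.
By induction, each $\xi$ gives a flow of energy $F(\xi)$, and every other flow has energy at least $P-k\Gamma>\Gamma$.
By Claim~\ref{claim block}(c), distinct $\xi$ give distinct vectors $Z$.

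In the $i$th application we take $T=3^L(10L)^{i-1}$.
Since $k=\lceil L/\log L\rceil$, all these values are $2^{O(L)}$, and so is the number of arcs.
The bit length of the numbers is multiplied by $O(L^2)$ in each of the $k$ applications, so it is $2^{O(L)}$ as well.
\end{cpf}

\subsection{An embedding in three dimensions}

Fix the network of Claim~\ref{claim cut}.
We first turn it into a bipartite graph, whose sides we call $A$ and $B$.
Each arc gives one vertex of $B$.
Each terminal gives one vertex of $A$, which we still call a terminal.
An inner node of degree $q$ and supply $u$ gives $(q-u)/2$ vertices of $A$.
The vertex of an arc is adjacent to all vertices of its two ends.
Call a matching \emph{good} if it covers all vertices, except possibly some terminals.
A good matching defines a flow, in which each arc sends its unit to the end to which it is matched.
Every flow arises in this way, and the terminal $\tau$ is matched if and only if $x_\tau=-1$.
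Since $c$ is affine, we can weight the edges so that the weight of a good matching is $c(x)$ plus a constant.

Next, we replace each vertex of degree $q>3$ by a path with $2q-1$ vertices and edges of weight zero, and attach the $q$ original edges to the vertices in odd position.
A good matching uses exactly one of these $q$ edges, so the correspondence with flows is preserved.
The maximum degree is now three.
The correspondence is also preserved when an edge is replaced by a path of odd length.

\begin{claim}
\label{claim grid}
In polynomial time we can replace the edges by paths of odd length, so that the graph becomes an induced subgraph of the grid $\Z^3$.
All coordinates are nonnegative and polynomially bounded, and $A$ consists of the vertices with even coordinate sum.
Each terminal is at a point $(0,0,z)$, and its neighbor is $(1,0,z)$.
\end{claim}

\begin{cpf}
Number the vertices and the edges, starting from $1$.
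Place vertex $i$ at $(0,0,4i)$ if it is in $A$, and at $(0,0,4i+1)$ if it is in $B$.
A vertex at height $z$ assigns distinct heights in $\{z-1,z,z+1\}$ to its edges, and a terminal assigns $z$.
No height is assigned twice.
Suppose that edge $e$ receives the heights $z_1,z_2$ from its ends.
We route it from its first end to its second along axis-parallel segments through
$$
(0,0,z_1),\ (e,0,z_1),\ (e,1,z_1),\ (e,1,z_2),\ (e,0,z_2),\ (0,0,z_2).
$$
These paths are internally disjoint.
Now multiply all coordinates by three, and take all grid points on the paths.
Two such points at distance one are consecutive on a path.
The original vertices keep their parity, so each path has odd length.
\end{cpf}

Let $n_1$ be the number of vertices of this grid graph, and let $m_1$ be the number of those in $B$.
Set $\gamma:=1/(10n_1)$.
We choose a large integer $m_0$, polynomial in $n_1$, and then a small rational $\eta>0$ of polynomial bit length.
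Put $s:=m_0+m_1$.
We modify the points in three steps.

\begin{enumerate}
\item Move each terminal $\tau$ by $(-\gamma,0,0)+2\eta\,(z_\tau,0)$.
\item The path of an edge $e$ contains three consecutive points $(3e,0,z)$, $(3e,1,z)$, $(3e,2,z)$, and a good matching uses exactly one of the two pairs between them.
Moving the middle point by $(0,\epsilon,0)$ changes the difference of their squared lengths by exactly $4\epsilon$.
Choose one such move for each edge, so that $c_\mu(0)$ equals a constant plus $\eta^2c(x)/s$ for every good matching $\mu$.
All good matchings cover the same number of terminals, so $\gamma$ needs no correction, and these moves are of order $\eta$.
\item For a good matching we now have $\sum_{(a,b)\in\mu}(a-b)=u-\eta\,(Z(x),0)$, where $u$ is a fixed vector with norm polynomial in $n_1$.
Add to $A$ distinct points $\alpha_1,\dots,\alpha_{m_0}$, equally spaced between $(-11,0,0)$ and $(-10,0,0)$.
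Add to $B$ the points $\alpha_i+u/m_0$.
We call these $2m_0$ points \emph{anchors}.
\end{enumerate}

We obtain an instance of \ref{pot} with $d=3$ and $s=|B|$.
We extend every good matching by the pairs $(\alpha_i,\alpha_i+u/m_0)$.

\begin{claim}
\label{claim embed}
The optimal matchings of this instance are exactly the good matchings whose flow $x$ has minimum energy.
The corresponding optimal translation is $-\eta\,(Z(x),0)/s$.
\end{claim}

\begin{cpf}
For $\mu\in\mathcal M_s$, let $V_\mu:=\sum_{(a,b)\in\mu}(a-b)$.
The function $c_\mu$ has its unique minimum at $V_\mu/s$, with value
\begin{align}
\label{eq value}
c_\mu(0)-\norm{V_\mu}^2/s .
\end{align}
For a good matching, $V_\mu=-\eta\,(Z(x),0)$, and \eqref{eq value} is a constant plus $\eta^2\En(x)/s$.
It remains to exclude the other matchings.

The vector $V_\mu$ is the sum of $A$, minus the sum of $B$, minus the sum of the at most $n_1$ unmatched points.
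The anchors contribute $-u$ to the first difference.
So $\norm{V_\mu}$ is bounded by a polynomial in $n_1$ that does not depend on $m_0$.
For $m_0$ large, the second term of \eqref{eq value} is thus smaller than $\gamma/2$ in absolute value for every $\mu$.

To compare the first terms, we ignore for a moment the moves of order $\eta$ and the shift $u/m_0$.
Then an edge of the grid graph has squared length $1$, or $(1+\gamma)^2$ if it contains a terminal.
A good matching costs less than $m_1+1$.
Every other pair in $A\times B$ that contains a grid vertex has squared length at least $3$.
So a matching that uses such a pair costs at least $m_1+2$.
Consider now a matching that uses no such pair.
It matches the anchors among themselves, and any assignment of the anchors other than ours strictly increases $c_\mu(0)$ and leaves $V_\mu$ unchanged.
This last statement holds with the shift $u/m_0$ as well.
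If the part of the matching in the grid graph is not good, then it covers more terminals than a good matching, and costs at least $2\gamma$ more.

For $m_0$ large and $\eta$ small, the ignored moves reduce these gaps by less than $\gamma$.
Indeed, at most $n_1$ pairs contain a grid vertex, pairs of anchors have nonnegative cost, and the anchors of a good matching cost $\norm u^2/m_0$ in total.
Hence only good matchings can be optimal.
\end{cpf}

The instance has length $N=2^{O(L)}$ and is constructed in time $2^{O(L)}$.
If $F$ has no edges, then every $\xi$ is a minimizer.
By Claims~\ref{claim cut} and~\ref{claim embed}, there are then $2^{kL}\ge2^{L^2/\log L}$ optimal translations, while $n=2^{O(L)}$.
Each optimal translation is the unique minimizer of an essential function.
This proves (i).

Under ETH, the maximum cut problem on $q$ vertices cannot be solved in time $2^{o(q)}$.
This follows from the sparsification lemma \cite{ImpPatZan01} and the standard linear-size reductions from 3-SAT.
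By adding isolated vertices, we can assume that $q=kL$, with $k$ and $L$ as above.
An algorithm for \ref{pot} with running time $N^{o(\log N/\log\log N)}$ would then find a maximum cut in time $2^{o(L^2/\log L)}=2^{o(q)}$.
This proves (ii), and Theorem~\ref{th hard} follows.
\qed

\begin{thebibliography}{99}

\bibitem{Aga18}
Agarwal, P.K., Kaplan, H., Kipper, G., Mulzer, W., Rote, G., Sharir, M., Xiao, A.: Approximate minimum-weight matching with outliers under translation.
In: Proceedings of ISAAC (2018)

\bibitem{Bai23}
Bai, Y., Tran, H., Damelin, S.B., Kolouri, S.: Partial transport for point-cloud registration.
arXiv:2309.15787 (2023)

\bibitem{Ben18}
Ben-Avraham, R., Henze, M., Jaume, R., Keszegh, B., Raz, O.E., Sharir, M., Tubis, I.: Partial-matching RMS distance under translation: combinatorics and algorithms.
Algorithmica \textbf{80} (2018)

\bibitem{BhaCamSho26}
Bhattacharjee, S.S., Campbell, D., Shome, R.: Globally optimal correspondence-free planar point set alignment.
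arXiv:2610.10408 (2026)

\bibitem{Bri24}
Bringmann, K., Staals, F., W\c{e}grzycki, K., van Wordragen, G.: Fine-grained complexity of earth mover's distance under translation.
In: Proceedings of SoCG (2024)

\bibitem{Car83}
Carstensen, P.J.: Complexity of some parametric integer and network programming problems.
Mathematical Programming \textbf{26}, 64--75 (1983)

\bibitem{ChaAlaGas20}
Chapel, L., Alaya, M.Z., Gasso, G.: Partial optimal transport with applications on positive-unlabeled learning.
In: Proceedings of NeurIPS (2020)

\bibitem{Del22}
Del Pia, A.: Sparse PCA on fixed-rank matrices.
arXiv:2201.02487 (2022)

\bibitem{DreWen92}
Dress, A.W.M., Wenzel, W.: Valuated matroids.
Advances in Mathematics \textbf{93}, 214--250 (1992)

\bibitem{DutEzrFelKes21}
D\"utting, P., Ezra, T., Feldman, M., Kesselheim, T.: Combinatorial contracts.
In: Proceedings of FOCS (2021)

\bibitem{EdeOroSei86}
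Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications.
SIAM Journal on Computing \textbf{15}(2), 341--363 (1986)

\bibitem{ImpPatZan01}
Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity?
Journal of Computer and System Sciences \textbf{63}(4), 512--530 (2001)

\bibitem{KelCra82}
Kelso, A.S., Crawford, V.P.: Job matching, coalition formation, and gross substitutes.
Econometrica \textbf{50}(6), 1483--1504 (1982)

\bibitem{Mur03}
Murota, K.: Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{Onn03}
Onn, S.: Convex matroid optimization.
SIAM Journal on Discrete Mathematics \textbf{17}, 249--253 (2003)

\bibitem{Rot10}
Rote, G.: Partial least-squares point matching under translations.
In: Proceedings of EuroCG (2010)

\bibitem{Zad73}
Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms.
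Mathematical Programming \textbf{5}, 255--266 (1973)

\end{thebibliography}

\end{document}
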